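# Posterior Sampling with Dirichlet Priors Is Minimax Optimal at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian regret of posterior sampling for reinforcement learning (PSRL) in episodic MDPs with $S$ states, $A$ actions, horizon $H$ and time-homogeneous transitions. Osband and Van Roy (2017) conjectured that, under independent Dirichlet priors, the regret after $T$ steps is $\tilde O(\sqrt{HSAT})$. Previous work obtains minimax rates for PSRL only in the leading term. We prove the conjectured bound for all $S$, $A$, $H$ and $T$, with no additive term and no change to the algorithm. We also show that, over this class of priors, no algorithm improves on it by more than logarithmic factors. The main tool is a chaining argument that approximates a value function by averaging it over the remaining time. The same tool shows that planning in the empirical model needs only $\tilde O(H^3/\varepsilon^2)$ samples per state-action pair, at every accuracy $\varepsilon$.

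## 1 INTRODUCTION

A reinforcement learning agent must learn an unknown Markov decision process (MDP) while acting in it. Posterior sampling (Strens, 2000; Osband et al., 2013) is among the simplest ways to do so. Before each episode, the agent draws one MDP from its posterior and follows an optimal policy for that draw. In tabular problems, the usual prior gives each state-action pair an independent Dirichlet distribution over next states.

Osband and Van Roy (2017, Conjecture 1) conjectured that this algorithm has Bayesian regret $\tilde O(\sqrt{HSAT})$, or equivalently $\tilde O(H\sqrt{SAK})$ after $K=T/H$ episodes. They also asked whether the worst-case lower bound of this order holds within their class of priors.

The difficulty comes from cycles. The same transition row is used at every time step, so the sampled value function depends on the row whose error it multiplies. The standard remedy bounds each entry of the row separately, which leaves an additive term of order at least $HS^2A$. That term exceeds the conjectured rate until $K\approx S^3A$, whereas the conjecture predicts learning from $K\approx SA$ onwards.

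**Our contribution.** We prove that PSRL has Bayesian regret $O(\sqrt{HSAT}\log^4(3SAT))$ under every independent Dirichlet prior. We then give a prior in this class under which every algorithm has regret of the same order up to logarithms, whenever $K\ge SA$. This settles both questions. The upper bound follows from a general estimate on the accumulated Bellman error of a random MDP with independent rows. That estimate also applies to the empirical MDP.

**Related work.** Osband et al. (2013) bound the Bayesian regret of PSRL by $\tilde O(HS\sqrt{AT})$ for any prior. Osband and Van Roy (2017) state a bound of $\tilde O(H\sqrt{SAT})$ for Dirichlet priors, using a dimension-free concentration step of a kind later questioned by Qian et al. (2020). The closest result is due to Goo and Hong (2026), who show that unmodified PSRL attains the minimax rate in the leading term under arbitrary joint priors. Their class of priors is larger than ours, while our bound has no lower-order term. Tiapkin et al. (2022a,b) give worst-case guarantees for optimistic algorithms built on Dirichlet posteriors.

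Additive terms quadratic in $S$ also appear in analyses of bonus-based algorithms (Azar et al., 2017). For instance, the bound of Zhang et al. (2021) reads $\tilde O(H\sqrt{SAK}+HS^2A)$ in our normalization. Zhang et al. (2024) remove the additive term when every time step has its own transition function. In that setting there are no cycles, and the optimal rate is larger by $\sqrt H$.

For discounted MDPs, Agarwal et al. (2020) and Li et al. (2020) decouple a row from the value function by replacing the row with a single prescribed value. With a finite horizon one must prescribe $H$ values. The finite-horizon guarantees of Ren et al. (2021) and Yin and Wang (2021) for the empirical MDP are optimal only at accuracies that shrink with $S$.

Our proof uses this replacement idea, chaining (Dudley, 1967), and a union bound whose cost is shared by many independent rows, as in Zhang et al. (2024). It also uses the variance recursion of Sobel (1982). We apply the recursion to the one-step variance of a *difference* of value functions, a quantity that appears in Zhang et al. (2021) and as the gap term in the uncertainty Bellman equation of Luis et al. (2023). The new steps are the time-averaged approximations and the induction over nested sets of rows, both described in Section 4.

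## 2 PROBLEM STATEMENT

We consider MDPs with $S$ states, $A$ actions, horizon $H$ and a known initial distribution $\rho$. Let $X$ be the set of state-action pairs. An MDP $M$ assigns to each $x\in X$ a reward distribution with mean $r(x)$ and a next-state distribution $P_x$, which we call a *row*. Rewards and next states are drawn independently. For a function $f$ on states, $P_xf$ denotes its mean under $P_x$.

We index values by the number $t$ of remaining steps. The optimal values of $M$ are given by $V_0=0$ and

$$Q_t(x)=r(x)+P_xV_{t-1},\qquad V_t(s)=\max_a Q_t(s,a),\qquad 1\le t\le H. \tag{1}$$

The true MDP $M^*$, with mean rewards $r^*$ and rows $P^*_x$, is drawn from a prior satisfying the following assumptions.

**Assumption 1** (Dirichlet transitions). The rows $P^*_x$ are independent, and $P^*_x\sim\mathrm{Dir}(\alpha_x)$ for arbitrary nonzero $\alpha_x\in[0,\infty)^S$.

**Assumption 2** (Sub-Gaussian rewards). The reward distributions have an arbitrary joint prior, independent of the rows. Their means lie in $[0,1]$ and their noise is $1$-sub-Gaussian.

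In episode $k$, PSRL draws $M$ from the posterior and follows a policy $\pi_k$ that is greedy for (1), with ties broken arbitrarily. Let $V^*$ be the optimal value of $M^*$, and let $W^\pi$ be the value of a policy $\pi$ in $M^*$. The Bayesian regret is

$$\mathrm{BR}(K)=\mathbb E\sum_{k=1}^K \rho\,\big(V^*_H-W^{\pi_k}_H\big). \tag{2}$$

We write $\Lambda=\log(3SAT)$, and $\sigma_x(f)$ for the standard deviation of $f$ under the true row $P^*_x$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

## 3 REGRET BOUNDS

In this section, we state the two regret bounds and the estimate behind the first of them. We begin with the bound conjectured by Osband and Van Roy (2017).

**Theorem 1.** *Under Assumptions 1 and 2, for all $S,A,H,K\ge1$ and $T=KH$, PSRL satisfies*

$$\mathrm{BR}(K)\le C\,\Lambda^4\sqrt{HSAT}.$$

*Proof.* See Appendix A.1. ∎

The constant does not depend on the Dirichlet parameters. Since the regret never exceeds $T$, the next theorem shows that the bound is tight up to logarithms at every sample size.

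**Theorem 2.** *For all $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge1$, there are an initial distribution and a prior satisfying Assumptions 1 and 2 under which every algorithm has*

$$\mathrm{BR}(K)\ge \frac{c}{\log(4A)}\min\big\{T,\sqrt{HSAT}\big\}.$$

*Proof.* See Appendix A.2. ∎

Theorem 1 rests on a statement about a single episode. Define a *stopped run* to consist of:

- a trajectory $x_h=(s_h,a_h)$, $0\le h<H$, ending in a state $s_H$ and generated under $P^*$ by any policy from any initial distribution;
- a time $\tau\in\{0,\dots,H\}$ such that the event $\{h<\tau\}$ is determined by $x_0,\dots,x_h$.

We write $\mathbf E$ for the expectation over the run, with both MDPs held fixed. Given sample sizes $n_x$, set

$$I=\mathbf E\sum_{h<\tau}\frac1{n_{x_h}},\qquad\text{where } 1/0=\infty. \tag{3}$$

**Theorem 3.** *Fix $r\in[0,1]^X$, an integer $T\ge H$ and integers $0\le n_x\le T$. Let $P$ and $P^*$ be random transition functions such that the pairs $(P_x,P_x^*)$ are independent across $x$. Suppose that whenever $n_x\ge1$,*

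$$\Pr\Big(|(P_x-P^*_x)f|>8\sigma_x(f)\sqrt{z/n_x}+96\,bz/n_x\Big)\le5e^{-z} \tag{4}$$

*for all $b,z>0$ and every fixed $f$ with $\|f\|_\infty\le b$. Let $V$ be the optimal value of $(r,P)$.*

*There is a number $\Xi\in[1,C\Lambda^7]$, depending only on $S,A,H,T$, for which the following holds with probability at least $1-1/T$. Every stopped run with $I\le1/(4\Xi)$ satisfies*

$$\mathbf E\sum_{h<\tau}\big|(P_{x_h}-P^*_{x_h})V_{H-h-1}\big|\le2H\sqrt{\Xi I}. \tag{5}$$

*Proof.* See Appendix A.3. ∎

Up to logarithms, (5) is the bound that one would get if $V$ were independent of the rows. It holds for all stopped runs at once, so the policy may depend on $P$ in any way. This uniformity also gives a guarantee for planning with a simulator.

**Corollary 1.** *Fix an MDP $(r,P^*)$ with known $r\in[0,1]^X$. Let $P_x$ be the empirical distribution of $N$ samples from $P_x^*$, with all samples independent. With probability at least $1-\delta$, every greedy policy of $(r,P)$ is $\varepsilon$-optimal from every state, where*

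$$\varepsilon=C\sqrt{H^3/N}\,\log^{7/2}(3SAHN/\delta).$$

*Proof.* Bernstein's inequality gives (4) with $n_x=N$. Take $T=\max\{H,N,\lceil1/\delta\rceil\}$. If $N<4\Xi H$, the claim follows because no policy loses more than $H$.

Otherwise, every run with $\tau=H$ has $I=H/N\le1/(4\Xi)$. Telescoping (1) along a run of any policy $\pi$ from a state $s$ gives

$$V_H(s)-W_H^\pi(s)\ge\mathbf E\sum_{h<H}(P_{x_h}-P^*_{x_h})V_{H-h-1},$$

with equality when $\pi$ is greedy. Apply (5) to a greedy policy and to an optimal policy of $(r,P^*)$. Their true values differ by at most $4H\sqrt{\Xi H/N}$. ∎

### 3.1 Toy Example

Consider one action and two states. State $s$ pays $1$ and is kept with probability $p$. The other state pays $0$ and is absorbing. Then $V_t(s)=1+p+\dots+p^{t-1}$.

Let the sampled and true parameters $p,p^*$ be independent $\mathrm{Beta}(\alpha,\alpha)$ variables. The error at $s$ is $(p-p^*)V_t(s)$, and for $t=2$ its mean is $\mathrm{Var}(p)=1/(8\alpha+4)$. If each time step had an independent parameter, the mean would be zero. A cycle therefore biases the error. With many successor states, such a bias can occur in many directions at once, and Theorem 3 controls their combined effect.

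## 4 CHAINING OVER THE REMAINING TIME

In this section, we introduce the construction used to prove Theorem 3. Here and in Appendix A.3 we subtract $1$ from every reward, so that $r\in[-1,0]^X$. This changes $V_t$ by a constant and leaves (5) unchanged.

An *array* is a family $\phi_t(x)$ or $\phi_t(s)$, indexed by the integers $t\le H$, that vanishes for $t\le0$. To an array $Q$ on pairs we associate the value array $V_t(s)=\max_aQ_t(s,a)$, and likewise for $Q'$ and $Q^\ell$.

**Pinning.** Given $B\subseteq X$ and an array $u$ on $B$, define the array $Q=F_B(u)$ for $1\le t\le H$ by

$$Q_t(x)=\begin{cases}u_t(x),&x\in B,\\ r(x)+P_xV_{t-1},&x\notin B.\end{cases} \tag{6}$$

For fixed $u$, this array does not depend on the rows in $B$. Let $\mathcal C(B)$ be the set of all $F_B(u)$ such that $|u_t(x)-u_{t-1}(x)|\le1$ for all $t$ and $x$. The only element of $\mathcal C(\emptyset)$ is the optimal $Q$-function of $(r,P)$.

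**Smoothing.** Let $J=\lceil\log_2H\rceil$. Let $q$ be the least positive integer with $2^qH/q!\le1/(2T)$, so that $q\le C\Lambda$. For $0\le\ell\le J$, let $\kappa_\ell$ be the law of a sum of $q$ independent uniform variables on $\{0,\dots,2^\ell-1\}$. Write $(\kappa_\ell*\phi)_t=\sum_j\kappa_\ell(j)\phi_{t-j}$. For $Q\in\mathcal C(B)$, define

$$Q^\ell=F_B\big((\kappa_\ell*Q)|_B\big)\quad(0\le\ell\le J),\qquad Q^{J+1}=0. \tag{7}$$

Up to logarithms, $Q^\ell$ is within $2^\ell$ of $Q$ and can be described with $H2^{-\ell}$ bits per pinned pair. Because the MDP is time-homogeneous, averaging over time shifts preserves the Bellman inequality. We use this to show that $V^\ell-V^{\ell+1}$ has total variance of order $H2^\ell$ along a run, although its range alone would allow $H4^\ell$. The product of variance and description length is then of order $H^2$ at every scale, which is what (5) requires.

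**Nested sets.** The variance bound needs the Bellman inequality under $P^*$, while (6) supplies it under $P$. We therefore need error bounds for the approximations $Q^\ell$ as well, but only outside $B$. We sort the pairs by their contribution to $I$ and let $B$ range over initial segments of doubling size. The required bounds then follow by induction, starting from the largest segment.

## 5 CONCLUSIONS

We proved that PSRL with independent Dirichlet priors has Bayesian regret $\tilde O(\sqrt{HSAT})$ at every sample size, and that this is optimal over the class up to logarithms. In this setting, the dependence between a transition row and the value function costs only logarithmic factors, which we have not tried to optimize.

The regret guarantee is Bayesian. Its proof uses the independence of the rows, their independence from the rewards, and the posterior tail bound (4). It makes no claim about correlated priors or about the worst-case regret of PSRL.

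# Supplementary Material

## A THEORY PROOFS

### A.1 Proof of Theorem 1

In this section, we derive Theorem 1 from Theorem 3. We first verify (4) for Dirichlet rows. Bounds like the next one are known (Tiapkin et al., 2022a), and we include a short proof.

**Lemma 1.** *Let $P\sim\mathrm{Dir}(\alpha)$, with total mass $\nu=\sum_j\alpha_j$ and mean $\bar P=\alpha/\nu$. Suppose that $\bar Pg=0$, $\bar Pg^2\le v$ and $\|g\|_\infty\le\beta$, where $\beta>0$. Then, for all $y,z>0$,*

$$\Pr(Pg\ge y)\le\exp\Big(-\frac{\nu y^2}{4(v+\beta y)}\Big),\qquad \Pr\big(Pg\ge2\sqrt{vz/\nu}+4\beta z/\nu\big)\le e^{-z}.$$

*Proof.* For the first bound we may assume $y\le\beta$. Write $P_j=G_j/\sum_iG_i$ with independent $G_j\sim\mathrm{Gamma}(\alpha_j,1)$. The event becomes $\sum_jG_j(g_j-y)\ge0$.

Set $\lambda=y/(2(v+\beta y))$, so that $\lambda(g_j-y)\le1/2$. We have $-\log(1-w)\le w+w^2$ for $w\le1/2$. Markov's inequality therefore bounds the probability by

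$$\prod_j\big(1-\lambda(g_j-y)\big)^{-\alpha_j}\le\exp\big(-\nu\lambda y+\nu\lambda^2(v+y^2)\big).$$

The first bound follows from $y^2\le\beta y$. For the second, the stated threshold $y$ satisfies $y(y-4\beta z/\nu)\ge4vz/\nu$. ∎

The next lemma replaces the variance under the mean row by the variance under the true row.

**Lemma 2.** *If $P_x$ and $P^*_x$ are independent draws from a Dirichlet distribution with total mass $\nu\ge n_x\ge1$, then (4) holds.*

*Proof.* Let $\bar P$ be the mean row. Put $g=f-\bar Pf$, $v=\bar Pg^2$, $\beta=2b$ and $w=z/\nu$. It suffices to show that, with probability at least $1-5e^{-z}$,

$$|(P_x-P_x^*)f|\le8\sigma_x(f)\sqrt w+48\beta w.$$

This is trivial for $w>1/16$, so assume $w\le1/16$.

Apply Lemma 1 to $\pm g$ under both rows. Also apply it under $P^*_x$ to $v-g^2$, which is bounded by $\beta^2$ and has variance at most $\beta^2v$ under $\bar P$. Outside an event of probability $5e^{-z}$,

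$$|P_xg|,\ |P^*_xg|\le2\sqrt{vw}+4\beta w,\qquad v\le P_x^*g^2+2\beta\sqrt{vw}+4\beta^2w.$$

The last inequality says that $(\sqrt v-\beta\sqrt w)^2\le P_x^*g^2+5\beta^2w$. Hence

$$\sqrt v\le\sigma_x(f)+|P^*_xg|+4\beta\sqrt w\le\sigma_x(f)+\tfrac12\sqrt v+5\beta\sqrt w.$$

Thus $\sqrt v\le2\sigma_x(f)+10\beta\sqrt w$. Substituting this into $|(P_x-P^*_x)f|\le4\sqrt{vw}+8\beta w$ completes the proof. ∎

We can now bound the regret. The use of equality in law between the sampled and true MDPs follows Osband et al. (2013).

*Proof of Theorem 1.* Fix an episode $k$. Let $n_x=N_k(x)$ be the number of earlier visits to $x$. Let $M$ be the sampled MDP, with mean rewards $r$, rows $P_x$ and optimal value $V$. Write $W=W^{\pi_k}$.

Given the history, $M$ and $M^*$ are independent and identically distributed. The $k$-th term of (2) therefore equals $\mathbb E[\rho(V_H-W_H)]$.

**Stopping the episode.** Let $\tau$ be the first $h$ with $\sum_{i\le h}1/n_{x_i}>1/(4\Xi)$, or $H$ if there is none. Define

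$$y_k=\min\Big\{1,\sum_{h<H}1/n_{x_h}\Big\}.$$

Then $I\le1/(4\Xi)$, $I\le\mathbf Ey_k$ and $\mathbf 1\{\tau<H\}\le\sqrt{4\Xi y_k}$. If $x$ is the pair that $\pi_k$ selects at state $s$ with $t$ steps remaining, then

$$(V_t-W_t)(s)=(r-r^*)(x)+(P_x-P^*_x)V_{t-1}+P^*_x(V_{t-1}-W_{t-1}).$$

Iterating this identity up to time $\tau$ gives

$$\rho(V_H-W_H)\le\mathbf E\sum_{h<\tau}\Big(|r-r^*|(x_h)+\big|(P_{x_h}-P^*_{x_h})V_{H-h-1}\big|\Big)+2H\sqrt{\Xi\,\mathbf Ey_k}. \tag{8}$$

**Reward errors.** Take a union bound over pairs and sample sizes. With probability at least $1-1/T$, every $r^*(x)$ with $n_x\ge1$ lies within $2\sqrt{\Lambda/n_x}$ of its empirical mean. The same statement holds for $r$, which has the same joint law with the history. On both events, Cauchy–Schwarz bounds the reward terms of (8) by $4\sqrt{\Lambda HI}$.

**Transition errors.** The likelihood is a product of one factor for the rewards and one for each row. Given the history and $r$, all the rows $P_x,P_x^*$ are therefore independent. The two rows at $x$ share a Dirichlet law of total mass at least $n_x$. By Lemma 2 and Theorem 3, the transition terms of (8) are at most $2H\sqrt{\Xi I}$ with probability at least $1-1/T$.

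**Summing over episodes.** On the three failure events we use $\rho(V_H-W_H)\le H$. Jensen's inequality gives

$$\mathbb E[\rho(V_H-W_H)]\le CH\Lambda^{7/2}\sqrt{\mathbb Ey_k}+3H/T.$$

Next, $y_k\le\sum_x\min\{1,(N_{k+1}(x)-N_k(x))/N_k(x)\}$, where the sum runs over pairs visited in episode $k$. For each $x$, the first episode that visits it contributes $1$. The later episodes contribute at most $\log_2T$ in total, because $\min\{1,w\}\le\log_2(1+w)$ and the logarithms telescope. Hence $\sum_ky_k\le CSA\Lambda$. By Cauchy–Schwarz,

$$\mathrm{BR}(K)\le CH\Lambda^{7/2}\sqrt{KSA\Lambda}+3\le C\Lambda^4\sqrt{HSAT}.\qquad∎$$

### A.2 Proof of Theorem 2

The usual hard distribution plants a single good action (Auer et al., 2002), which makes the rows dependent. We show that a product of Beta distributions produces such instances with constant probability.

*Proof of Theorem 2.* **The prior.** Take $S'=S-2$ initial states, which pay $0$, and let $\rho$ be uniform on them. The other two states are absorbing and pay $1$ and $0$ per step. All rewards are known and deterministic. From an initial state $s$, action $a$ leads to the paying state with probability $p_{s,a}$, and to the other absorbing state otherwise. Set

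$$\eta=\tfrac1{20}\min\big\{1,\sqrt{S'A/K}\big\},\qquad\alpha=\frac{\log(4A)}{\eta^2},\qquad\Delta=\frac{\eta}{\log(4A)}=\frac1{\alpha\eta}.$$

Let the $p_{s,a}$ be independent $\mathrm{Beta}(\alpha,\alpha)$ variables. This prior satisfies Assumptions 1 and 2.

**The upper tail.** Write $\xi_{s,a}=p_{s,a}-1/2$, and let $\xi$ denote one such variable. Lemma 1 with $\nu=2\alpha$, $v=1/4$ and $\beta=1/2$ gives

$$\Pr(\xi>\eta)\le e^{-\alpha\eta^2}=1/(4A).$$

Choose $\theta\in(0,\eta)$ with $\Pr(\xi>\theta)=1/(2A)$. Then $\Pr(\theta<\xi\le\eta)\ge1/(4A)$.

The density of $\xi$ is proportional to $(1-4\xi^2)^{\alpha-1}$. On $[0,2\eta]$, its logarithmic derivative is at most $17\alpha\eta$ in absolute value. Shifting the interval $(\theta,\eta]$ by $\Delta\le\eta$ therefore gives

$$\Pr(\theta+\Delta<\xi\le2\eta)\ge e^{-17}/(4A).$$

**Planted instances.** Fix an initial state $s$. Let $E_0$ be the event that $|\xi_{s,a}|\le\theta$ for all $a$. For $a\in\{1,\dots,A\}$, let $E_a$ be the event that $\theta+\Delta<\xi_{s,a}\le2\eta$ and $|\xi_{s,a'}|\le\theta$ for all $a'\ne a$. These events are disjoint, and

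$$\Pr(E_a)\ge\frac{e^{-17}}{4A}\Big(1-\frac1A\Big)^{A-1}\ge\frac{e^{-18}}{4A}.$$

Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of the algorithm's observations and policies, conditional on $E_0$ and $E_a$. The two conditional priors can be coupled so that only $p_{s,a}$ differs. The Kullback–Leibler divergence between the corresponding Bernoulli laws is at most $(3\eta)^2/(1/4-4\eta^2)\le38\eta^2$. By convexity and the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le38\eta^2\,\mathbb E_0N_{K+1}(s,a).$$

Let $\pi_k(s)$ be the action that the algorithm would take at $s$ in episode $k$. Since $\sum_a\mathbb E_0N_{K+1}(s,a)=K/S'$, the inequalities of Pinsker and Jensen give

$$\frac1A\sum_a\mathbb P_a\big(\pi_k(s)=a\big)\le\frac1A+\sqrt{\frac{19\eta^2K}{S'A}}\le\frac34.$$

On $E_a$, every action other than $a$ loses at least $(H-1)\Delta$. The expected loss from $s$ in episode $k$ is thus at least $e^{-18}(H-1)\Delta/16$. Averaging over $s$ and summing over $k$ gives $\mathrm{BR}(K)\ge cHK\Delta$, which is the claim. ∎

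### A.3 Proof of Theorem 3

In this section, we use the notation of Section 4. In particular, $r\in[-1,0]^X$. We begin with two properties of pinning.

**Lemma 3.**

*(a) For all $u,u'$, we have $\|F_B(u)-F_B(u')\|_\infty\le\|u-u'\|_\infty$.*

*(b) Every $Q\in\mathcal C(B)$ satisfies $\|Q_t-Q_{t-1}\|_\infty\le1$ for all $t$. Consequently $\|Q\|_\infty\le H$, and $\mathcal C(B)\subseteq\mathcal C(B')$ whenever $B\subseteq B'$.*

*Proof.* Maxima and averages are nonexpansive in the supremum norm, so (a) follows by induction on $t$.

For (b), the bound holds on $B$ by definition. For $x\notin B$ we have $|Q_1(x)-Q_0(x)|=|r(x)|\le1$. For $t\ge2$ we have $Q_t(x)-Q_{t-1}(x)=P_x(V_{t-1}-V_{t-2})$, so induction applies. The inclusion holds because $Q=F_{B'}(Q|_{B'})$. ∎

The next two lemmas are deterministic. Fix $P$, $P^*$ and a stopped run. For an array $\phi$ on pairs, define

$$\langle\phi\rangle=\max_{m\in\{0,1,2,\dots\}}\ \mathbf E\sum_{h<\tau}\big|\phi_{H-h-m}(x_h)\big|.$$

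This is a seminorm, monotone in $|\phi|$. Because of the maximum over shifts, $\langle\kappa_\ell*\phi\rangle\le\langle\phi\rangle$.

For an array $f$ on states and an array $Q$ on pairs, define the arrays

$$\mathrm{err}(f)_t(x)=(P_x-P^*_x)f_{t-1},\qquad\mathrm{var}(f)_t(x)=\sigma_x(f_{t-1})^2,$$

$$\mathrm{def}(Q)_t(x)=\big(r(x)+P^*_xV_{t-1}-Q_t(x)\big)_+.$$

The last of these vanishes for $t\le0$ because $r\le0$. It measures how far $Q$ falls short of the Bellman inequality under the true rows. Finally, set

$$\Gamma(Q)=H+\langle\mathrm{def}(Q)\rangle.$$

**Lemma 4.** *Let $Q,Q'\in\mathcal C(X)$ satisfy $\|V-V'\|_\infty\le b$. Then*

$$\langle\mathrm{var}(V-V')\rangle\le7b\,\big(\Gamma(Q)+\Gamma(Q')\big).$$

*Proof.* Fix $m\ge0$ and write $t_h=H-h-m$. Define the residual

$$R_h=V_{t_h}(s_h)-r(x_h)-P^*_{x_h}V_{t_h-1},$$

and define $R_h'$ in the same way from $V'$. The event $\{h<\tau\}$ is determined before $s_{h+1}$ is drawn, so the sum telescopes:

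$$\mathbf E\sum_{h<\tau}R_h=\mathbf E\Big[V_{t_0}(s_0)-V_{t_\tau}(s_\tau)-\sum_{h<\tau}r(x_h)\Big]\le3H.$$

Since $V_{t_h}(s_h)\ge Q_{t_h}(x_h)$, we have $R_h\ge-\mathrm{def}(Q)_{t_h}(x_h)$. Therefore

$$\mathbf E\sum_{h<\tau}|R_h|\le3H+2\langle\mathrm{def}(Q)\rangle\le3\Gamma(Q),$$

and the analogous bound holds for $R'$.

Let $f=V-V'$. Then $f_{t_h}(s_h)-P^*_{x_h}f_{t_h-1}=R_h-R_h'$, and so

$$\sigma_{x_h}(f_{t_h-1})^2\le P^*_{x_h}f_{t_h-1}^2-f_{t_h}(s_h)^2+2b\,|R_h-R'_h|.$$

Sum over $h<\tau$ and take expectations. The first two terms telescope to at most $\|f\|_\infty^2\le2bH\le b(\Gamma(Q)+\Gamma(Q'))$. The last term contributes at most $6b(\Gamma(Q)+\Gamma(Q'))$. ∎

We now show that smoothing can increase $\Gamma$ only through errors outside the pinned set.

**Lemma 5.** *Let $Q\in\mathcal C(B)$, and define $Q^\ell$ by (7). Then $Q^0=Q$. For $0\le\ell\le J$, we have $Q^\ell\in\mathcal C(B)$, $\|Q^\ell-Q\|_\infty\le q2^{\ell-1}$ and*

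$$\Gamma(Q^\ell)\le\Gamma(Q)+\big\langle\mathbf 1_{X\setminus B}\,\mathrm{err}(V^\ell)\big\rangle. \tag{9}$$

*Proof.* The kernel $\kappa_0$ is a point mass at zero, so $Q^0=Q$. Write $\kappa=\kappa_\ell$. The array $\kappa*Q$ vanishes for $t\le0$ and has increments at most $1$ in absolute value, so $Q^\ell\in\mathcal C(B)$. It differs from $Q$ by at most the mean of $\kappa$, which is below $q2^{\ell-1}$. Lemma 3(a) gives the distance bound.

We claim that

$$Q^\ell\le\kappa*Q\qquad\text{and}\qquad V^\ell\le\kappa*V. \tag{10}$$

At any given time, the first inequality implies the second by convexity of the maximum. Both are equalities for $t\le0$, and the first is an equality on $B$.

For $x\notin B$, we have $Q_t(x)\ge r(x)+P_xV_{t-1}$ for every integer $t\le H$. Indeed, this is an equality for $t\ge1$, and it reads $0\ge r(x)$ otherwise. Averaging over shifts and using (10) at time $t-1$ gives, for $t\ge1$,

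$$(\kappa*Q)_t(x)\ge r(x)+P_x(\kappa*V)_{t-1}\ge r(x)+P_xV^\ell_{t-1}=Q^\ell_t(x).$$

This proves (10) by induction on $t$.

For $x\in B$, (10) yields

$$r(x)+P^*_xV^\ell_{t-1}-Q^\ell_t(x)\le\sum_j\kappa(j)\big(r(x)+P^*_xV_{t-j-1}-Q_{t-j}(x)\big).$$

Hence $\mathrm{def}(Q^\ell)\le\kappa*\mathrm{def}(Q)$ on $B$. Outside $B$, (6) gives $\mathrm{def}(Q^\ell)\le|\mathrm{err}(V^\ell)|$. Applying $\langle\cdot\rangle$ proves (9). ∎

The next lemma bounds the number of smoothed sequences, up to precision $1/T$.

**Lemma 6.** *For each $0\le\ell\le J$ there is a deterministic set $\mathcal N_\ell\subset\mathbb R^H$, with $\log|\mathcal N_\ell|\le C\Lambda^2H2^{-\ell}$, that has the following property. If a scalar sequence $u$ vanishes for $t\le0$ and satisfies $|u_t-u_{t-1}|\le1$, then $\kappa_\ell*u$ is within $1/T$ of an element of $\mathcal N_\ell$, uniformly on $\{1,\dots,H\}$.*

*Proof.* Let $L=2^\ell$. Averaging over $L$ consecutive shifts and then taking a first difference maps a sequence $w$ to $(w_t-w_{t-L})/L$. The $q$-th differences of $\kappa_\ell*u$ are therefore at most $(2/L)^qH$ in absolute value.

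Split $\{1,\dots,H\}$ into $\lceil H/L\rceil\le2H/L$ intervals of length at most $L$. By Newton's forward formula with remainder, on each interval $\kappa_\ell*u$ differs from a polynomial of degree less than $q$ by at most

$$\binom Lq(2/L)^qH\le\frac{2^qH}{q!}\le\frac1{2T}.$$

The resulting piecewise polynomial lies in the ball of radius $H+1$, in the supremum norm, of a fixed linear space of dimension $d\le2qH/L$. By the usual volume argument, this ball has a $1/(2T)$-net of size at most $(1+4T(H+1))^d$. ∎

We now define the event on which Theorem 3 holds. Let $X_+=\{x:n_x\ge1\}$ and $b_\ell=4q2^\ell$. For $B\subseteq X_+$ and $\ell\le J$, let $\mathcal V_\ell(B)$ be the set of value arrays of $F_B(u)$ as $u$ ranges over $\mathcal N_\ell^B$. Put $\mathcal V_{J+1}(B)=\{0\}$.

A *$(B,\ell)$-link* is a difference $g=U-U'$ with $U\in\mathcal V_\ell(B)$, $U'\in\mathcal V_{\ell+1}(B)$ and $\|g\|_\infty\le b_\ell$. For such a link and $x\in B$, let $Z_x(g)$ be the least $z\ge0$ such that

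$$|(P_x-P_x^*)g_t|\le8\sigma_x(g_t)\sqrt{z/n_x}+96\,b_\ell z/n_x\qquad\text{for all }0\le t<H. \tag{11}$$

**Lemma 7.** *Let $\zeta_\ell=C_1\Lambda^2H2^{-\ell}$, where $C_1\ge1$ is a sufficiently large universal constant. With probability at least $1-1/T$,*

$$\sum_{x\in B}Z_x(g)\le|B|\,\zeta_\ell$$

*for every nonempty $B\subseteq X_+$, every $0\le\ell\le J$ and every $(B,\ell)$-link $g$.*

*Proof.* Fix $B$ and $\ell$, and condition on all rows outside $B$. This fixes the links. Their number is at most $D_\ell^{|B|}$, where $\log D_\ell\le C\Lambda^2H2^{-\ell}$ by Lemma 6.

For each link, the variables $Z_x(g)$ with $x\in B$ are conditionally independent. By (4), $\Pr(Z_x(g)>z)\le5He^{-z}$, and so $\mathbb Ee^{Z_x(g)/2}\le1+5H\le6H$. By Markov's inequality, a given link violates the bound with probability at most $(6He^{-\zeta_\ell/2})^{|B|}$.

There are at most $(SA)^j$ sets of size $j$. The total failure probability is thus at most

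$$\sum_{\ell=0}^J\sum_{j\ge1}\big(6HSA\,D_\ell\,e^{-\zeta_\ell/2}\big)^j.$$

Since $H2^{-\ell}\ge1/2$, a large enough $C_1$ makes each base at most $1/(2T(J+1))$. The sum is then at most $1/T$. ∎

Lemma 7 holds for all sets at once, so the sets may be chosen after seeing the rows and the run. We use this freedom to finish the proof.

*Proof of Theorem 3.* Define

$$\mu=4qC_1\Lambda^2,\qquad i_*=\lceil\log_2(SA+1)\rceil,\qquad\Xi=\big(300\,i_*(J+1)\big)^2\mu.$$

Then $1\le\mu\le\Xi\le C\Lambda^7$, and $b_\ell\zeta_\ell=\mu H$ for every $\ell$. Work on the event of Lemma 7, and fix a stopped run with $I\le1/(4\Xi)$. Thus $\sqrt{\Xi I}\le1/2$ and $\mu I\le1$. Since $I$ is finite, the run almost surely stays in $X_+$ before time $\tau$.

**Sorting the pairs.** For $x\in X_+$, let

$$\omega(x)=\frac1{n_x}\,\mathbf E\sum_{h<\tau}\mathbf 1\{x_h=x\},$$

so that $\sum_x\omega(x)=I$. Order $X_+$ by decreasing $\omega$, and let $B_i$ consist of the first $\min\{2^i-1,|X_+|\}$ pairs. Then $B_0=\emptyset$ and $B_{i_*}=X_+$. A pair in $B_j\setminus B_{j-1}$ has rank at least $2^{j-1}$, so

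$$\omega(x)\le2I/|B_j|\qquad\text{for }x\in B_j\setminus B_{j-1}. \tag{12}$$

We prove by downward induction on $i$ that

$$\big\langle\mathbf 1_{X\setminus B_i}\,\mathrm{err}(V)\big\rangle\le\sqrt{\Xi I}\;\Gamma(Q)\qquad\text{for every }Q\in\mathcal C(B_i). \tag{13}$$

For $i=i_*$ the left side is zero. Now let $i<i_*$, assume (13) for all larger indices, and take $Q\in\mathcal C(B_i)$. Fix $j\in\{i+1,\dots,i_*\}$ such that $G=B_j\setminus B_{j-1}$ is nonempty. We bound the error of $V$ on $G$.

**Controlling the approximations.** By Lemma 3(b), $Q\in\mathcal C(B_j)$. Form $Q^0,\dots,Q^{J+1}$ from (7) with $B=B_j$. For $\ell\le J$ we have $Q^\ell\in\mathcal C(B_j)$, so the induction hypothesis applies to it. Together with (9), it gives $\Gamma(Q^\ell)\le\Gamma(Q)+\frac12\Gamma(Q^\ell)$. All these quantities are finite, and hence

$$\Gamma(Q^\ell)\le2\Gamma(Q).$$

The same bound holds for $\ell=J+1$, because $0\in\mathcal C(X)$ and $\Gamma(0)=H$.

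Let $f^\ell=V^\ell-V^{\ell+1}$, so that $V=\sum_{\ell=0}^Jf^\ell$. We have $\|f^\ell\|_\infty\le b_\ell/2$. For $\ell<J$ this follows from Lemma 5, and for $\ell=J$ from $\|V^J\|_\infty\le H\le2^J$. Lemma 4 now gives

$$\langle\mathrm{var}(f^\ell)\rangle\le28\,b_\ell\,\Gamma(Q).$$

**Passing to links.** By Lemmas 6 and 3(a), each $V^\ell$ is within $1/T$ of an element of $\mathcal V_\ell(B_j)$. Since $2/T\le b_\ell/2$, there is a $(B_j,\ell)$-link $g^\ell$ with $\|g^\ell-f^\ell\|_\infty\le2/T$. It satisfies

$$\langle\mathrm{var}(g^\ell)\rangle\le2\langle\mathrm{var}(f^\ell)\rangle+8H\le64\,b_\ell\,\Gamma(Q).$$

For $x\in G$, we also have $|\mathrm{err}(f^\ell-g^\ell)_t(x)|\le4/T\le4/n_x$. Finally, (12) and Lemma 7 give

$$\sum_{x\in G}\omega(x)Z_x(g^\ell)\le2I\zeta_\ell.$$

**Summing the errors.** Insert (11) into the definition of $\langle\cdot\rangle$ and apply Cauchy–Schwarz for each shift $m$. The three preceding bounds yield

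$$\begin{aligned}\big\langle\mathbf 1_G\,\mathrm{err}(f^\ell)\big\rangle&\le8\sqrt{64\,b_\ell\,\Gamma(Q)\cdot2I\zeta_\ell}+96\,b_\ell\cdot2I\zeta_\ell+4I\\&=8\sqrt{128\,\mu IH\,\Gamma(Q)}+192\,\mu IH+4I\\&\le300\sqrt{\mu I}\;\Gamma(Q).\end{aligned}$$

The last step uses $1\le H\le\Gamma(Q)$ and $I\le\mu I\le1$. Summing over the $J+1$ scales and the at most $i_*$ values of $j$ proves (13).

**Conclusion.** Take $i=0$, so that $Q$ is the optimal $Q$-function of $(r,P)$. By (1), $\mathrm{def}(Q)\le|\mathrm{err}(V)|$. Then (13) gives $\Gamma(Q)\le H+\frac12\Gamma(Q)$, that is, $\Gamma(Q)\le2H$. Using (13) once more,

$$\langle\mathrm{err}(V)\rangle\le2H\sqrt{\Xi I}.$$

The term $m=0$ in the definition of $\langle\mathrm{err}(V)\rangle$ is the left side of (5). ∎
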